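# One graph, one output: a fixed number of qubits per atom makes cup-free quantum encoders complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cup-free quantum encoder places qubits on the atoms of a molecule and gates on its bonds, and shares its parameters across the whole graph. Its output cannot depend on how the molecule is written. We prove that it also need not lose any information. With 27 qubits per atom and depth $O(n^7)$, almost every choice of parameters gives different outputs to all connected graphs with at most $n$ vertices. Degrees may be unbounded, there are no qubits on the bonds, and the readout is one qubit of a random atom. At larger depth, the same circuits compute every function of these graphs exactly, so one run answers any yes-or-no question. Earlier universality theorems need a number of qubits per vertex that grows with $n$. We also show that standard QAOA energies separate all graphs after a fixed linear-size modification, which is Szegedy's conjecture up to a constant factor in the number of qubits. The main tool is classical: a graph with unnamed vertices can be read in polynomial time while only 26 bits are written on each vertex. We claim no quantum advantage.

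## 1 Introduction

A quantum encoder for molecules should pass three tests. Two writings of one molecule should give the same output. Two different molecules should give different outputs. And the difference should be visible in few runs.

Naik and Krishnan [1] apply these tests to circuits in which each bond is a postselected Bell measurement, or "cup". Depending on the design, they find outputs that change with the writing, isomers with identical outputs, and differences that take an enormous number of runs to see. They also try a cup-free baseline with one qubit per atom and a controlled-phase gate on each bond. When its readout is pooled over all atoms, it separates all 185 pairs they test.

This raises the question of whether such a design can pass on every input. The obstacle is memory. The usual way to make a graph model complete is to give every vertex its own name, which takes about $\log_2 n$ bits per vertex. A fixed number of qubits cannot hold a name. In a graph of large degree, it cannot even tell the neighbours of one vertex apart.

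We show that names are unnecessary. There are three main results.

1. **A fixed number of qubits per atom removes all collisions.** With 27 qubits per atom, depth $O(n^7)$ and random parameters, the pooled output separates all connected graphs with at most $n$ vertices. It also separates all graphs with exactly $n$ vertices (Theorem 6).
2. **At larger depth, one run is enough.** Assign any state of one atom to each connected graph with at most $n$ vertices. A single circuit, again with 27 qubits per atom, leaves every atom of every such graph exactly in the assigned state (Theorem 7).
3. **QAOA energies are complete after a linear-size modification.** A fixed rule turns an $n$-vertex graph into one with $54n+1$ vertices. The ordinary MaxCut QAOA energy of the new graph, at polynomial depth and random angles, determines the old graph (Theorem 8).

All three rest on a classical algorithm that reads a graph through tags of constant size (Theorem 1). Following [1], we mark statements that have a mathematical proof by **[M]**. Nothing here relies on numerical evidence. We do not settle the case of one qubit per vertex on the unmodified graph.

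## 2 Background and related work

**Equivariant graph circuits.** Circuits with shared gates on vertices and edges go back to Verdon et al. [2]. The closest earlier theorem is due to Mernyei, Meichanetzidis and Ceylan [3], whose model contains ours. They represent any function on graphs of bounded size with small error probability. Their circuit simulates a message-passing network with random vertex names, as in [4], and a classical function then aggregates the measured vertices. The number of qubits per vertex grows with $n$. The symmetric circuits of Castro-Silva, Dancy and Strelchuk [5] also use a random injective naming.

**Comparison with Weisfeiler–Leman.** Raj et al. [6] build quantum graph networks at a chosen level of the Weisfeiler–Leman hierarchy. No fixed level separates all graphs [7]. Our encoder has fixed width per vertex and is bounded by no level.

**Invariants from global dynamics.** Hen and Young [8] proposed that quantum annealing separates all graphs. Szegedy [9, Conjecture 2] conjectured this for the energies of the quantum approximate optimisation algorithm (QAOA). Beasley and Montanaro [10] restate the conjecture as open and add numerical evidence. They also recover a graph from samples in which every qubit is individually identified, a readout that depends on the vertex numbering. Djellabi and Henry [11] separate graphs by Ising dynamics started from a Haar-random automorphism-invariant state. That state depends on the graph, and they note that their theorem does not cover the all-zero state. Our circuits start from the same product state on every graph.

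**Tools from control theory.** We use the standard link between commutators and reachable unitaries [12]. The idea that one rank-one operator forces a Lie algebra to be large is classical [13]. Splitting QAOA generators by the parity of degrees is due to Mao et al. [14], and enlarging a graph to gain control over it appears in [15].

**Searching with little memory.** Depth-first search is possible with $O(n)$ bits when the vertices are numbered [16]. Our vertices have no numbers. Our search follows the smaller sides of a split, an idea associated with Hopcroft [17]. Partition refinement also underlies the non-factorial canonical numbering of Corneil and Goldberg [18]. Sequences in which each vertex singles out its predecessor occur as the "chains" of Chudnovsky et al. [19].

## 3 The encoder: from graphs to circuits

### 3.1 Graphs

A *graph* has a finite vertex set $V$, an atom label on each vertex from a fixed finite set, and a symmetric function
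$$A:V\times V\to\{0,1,\dots,6\},\qquad A(v,v)=0 .$$
The value 0 means no bond, and the other values are bond types. Molecules use four types, and a *plain* graph has one type and one atom label. We identify isomorphic graphs.

### 3.2 Layers and readout

**Definition 1 (Cup-free encoder).** Each vertex carries 27 qubits, initially in the state $|0\rangle=|0\cdots0\rangle$.

- An *atom layer* applies to each vertex a unitary that depends only on its atom label.
- A *bond layer* applies $\mathrm{diag}(1,1,1,e^{i\gamma_a})$ to the first qubits of the two ends of each bond of type $a$.

A circuit of depth $L$ has $L$ bond layers, with atom layers before, between and after them. Its output $f_G(\theta)$ is the probability that the first qubit of a uniformly random vertex of $G$ reads 1.

This is the pooled baseline of [1], with a larger register and general gates inside each atom. The parameters $\theta$ range over a product of unitary groups and circles, and "almost every" refers to Haar measure. We write $|\Omega\rangle=|0\rangle^{\otimes V}$ for the initial state.

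### 3.3 Generators

For an operator $o$ on one atom, let $\hat o_\alpha$ be the sum of $o_v$ over the vertices with label $\alpha$, and let $\hat o=\sum_\alpha\hat o_\alpha$. We call these *atom generators*. For an orthogonal projection $P$ of rank $2^{26}$ on one atom, define the *bond generator*
$$K_{a,P}=\sum_{\{u,v\}:\,A(u,v)=a}(P_u+P_v-2P_uP_v),\qquad a\ge1.$$

If $g$ is a Hermitian atom generator, then $e^{itg}$ is an atom layer. If $g$ is a bond generator, then $e^{itg}$ is a circuit of depth 2 up to a global phase. Indeed, each summand equals $1-P_uP_v-(1-P_u)(1-P_v)$, and both $P$ and $1-P$ are unitarily conjugate to the projection onto "first qubit 1".

Let $\mathfrak g_d$ be the complex span of the iterated commutators of generators that use at most $d$ bond generators. It is closed under adjoints. Each element is a formula that defines an operator on every graph. On a disconnected graph, this operator is the sum of its versions on the components. We write $\mathrm{ad}_gM=[g,M]$.

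## 4 What constant-size tags can read

This section is entirely classical.

### 4.1 The tag machine

**Definition 2 (Tag machine).** Each vertex of an unknown graph carries a 26-bit *tag*, initially blank. A deterministic controller with unrestricted private memory has three instructions.

- **I1.** Ask whether some vertex has tag $\tau$.
- **I2.** When such a vertex exists, let an adversary pick one. Learn its atom label and change its tag to $\tau'$.
- **I3.** For two different tags, each carried by exactly one vertex, learn the value of $A$ on these two vertices.

Private memory does not help the controller to find a vertex again. Once two vertices have the same tag, the adversary chooses between them.

**Theorem 1 (Reading a graph) [M].** There is a controller that, on every $n$-vertex graph and against every adversary, halts after $O(n^7)$ instructions, leaves all tags blank and outputs a graph isomorphic to its input.

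The controller runs a depth-first search. We first show that it only needs access to the vertices on the stack. We then show how to keep the order of the stack in the tags.

### 4.2 A search along light sides

Let the stack be $y_1,\dots,y_t$, with $y_t$ on top. The *$i$-name* of a vertex $x$ is $(A(x,y_1),\dots,A(x,y_i))$. An *$i$-cell* is a class of vertices with the same $i$-name. The $i$-cells partition all of $V$, including the vertices already visited. The only 0-cell is $V$.

Each $(i-1)$-cell splits into $i$-cells, which we call its *sides*. The *weight* of a side $S$ is the pair $(|S|,a)$, where $a$ is the common value of $A(x,y_i)$ on $S$. Weights are compared lexicographically, so the sides of one cell have different weights. The side of largest weight is *heavy*. The others are the *light sides of $y_i$*. A light side contains at most half of its cell.

**Algorithm 1.** Call a vertex *visited* once it has been pushed. Repeat the following.

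1. If the stack is empty, push any unvisited vertex. If there is none, stop.
2. Otherwise, if some light side of $y_t$ contains an unvisited vertex, choose such a side of largest weight. Let $\lambda_t$ be its weight, and push one of its unvisited vertices.
3. Otherwise, pop $y_t$.

Every vertex is pushed exactly once.

**Lemma 2 (The record determines the graph) [M].** At each push, record the atom label of the new vertex and its name with respect to the current stack. At each pop of $y_t$, record for each $(t-1)$-cell its name and the value of $A(\cdot,y_t)$ on its heavy side. This record determines the graph.

*Proof.* Number the vertices in the order of pushing. Fix a vertex $u$. We find $A(u,y)$ for each earlier vertex $y$, by induction on the number of $y$.

If $y$ was on the stack when $u$ was pushed, the value was recorded. Otherwise $y$ was popped, say from the stack $y_1,\dots,y_t=y$, while $u$ was unvisited. So $u$ lay on a heavy side of $y$. By induction we know $A(u,y_1),\dots,A(u,y_{t-1})$. These values identify the cell of $u$, and the record of that pop gives $A(u,y)$. ∎

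### 4.3 The stack can be read backwards

For $j<t$, let $Y_j$ be the union of the light sides of $y_j$ with weight greater than $\lambda_j$. By step 2, all vertices of $Y_j$ were visited before $y_{j+1}$ was pushed. Hence
$$y_l\notin Y_j\qquad\text{for } l>j. \tag{1}$$
Call a set $Y$ *admissible* if it contains $Y_1\cup\dots\cup Y_{t-1}$ and all its other vertices lie on light sides of $y_t$.

The next lemma recovers the predecessor of a stack vertex. It uses only the unordered set of vertices below it, their weights $\lambda_j$, and $Y$.

**Lemma 3 (The predecessor is unique) [M].** Let $Y$ be admissible, let $1\le j\le i<t$, and put $b=y_{i+1}$. Let $D_j$ be the set of vertices $x$ such that
$$A(x,z)=A(b,z)\quad\text{for all } z\in\{y_1,\dots,y_i\}\setminus\{y_j\}.$$
Split $D_j$ into parts by the value of $A(x,y_j)$, and give each part the weight (size, value). Then $j=i$ if and only if both of the following hold:

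- **(a)** the part containing $b$ has weight $\lambda_j$;
- **(b)** some part has larger weight than this part and is not contained in $Y$.

*Proof.* For every $j$, the part containing $b$ is the $i$-cell $C$ of $b$. By step 2, $C$ is a light side of $y_i$.

Suppose $j=i$. Then $D_i$ is the $(i-1)$-cell of $b$, and (a) holds by the definition of $\lambda_i$. The set $Y_1\cup\dots\cup Y_{i-1}$ is a union of $(i-1)$-cells. It misses $b$ by (1), so it misses $D_i$. Take the heavy side of $D_i$, then the heavy side of that cell, and so on down to a $t$-cell. This last cell is non-empty and meets no light side of $y_i,\dots,y_t$, so it misses $Y$. Thus the heavy side of $D_i$ satisfies (b).

Now suppose $j<i$, and that (a) and (b) hold. Let $D$ be the $(j-1)$-cell of $b$, and let $S$ be the side of $D$ containing $b$. Each part of $D_j$ lies in the side of $D$ with the same value.

If $S$ is light, its weight is at most $\lambda_j$ by (1). But $S$ contains the $(i-1)$-cell of $b$, which strictly contains $C$. So the part $C$ has weight less than $\lambda_j$, contradicting (a).

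If $S$ is heavy, the part given by (b) lies in a light side of $D$. By (a), that side has weight greater than $\lambda_j$. It is therefore contained in $Y_j\subseteq Y$, contradicting (b). ∎

### 4.4 Large weights fit into small marks

Write $\lambda_j=(s_j,a_j)$. The value $a_j$ fits in the tag of $y_j$, but the size $s_j$ does not. We spread it over other vertices.

For $4^e\le s<4^{e+1}$, put $q_s=2^{e+1}$, so that $q_s\le2\sqrt s$. Choose pairwise disjoint sets $\Lambda_1,\Lambda_2,\ldots\subset\mathbb Z^3$, where $\Lambda_s$ is a coset of $q_s\mathbb Z^3$. This can be done greedily, as in Kraft's inequality. The sets chosen before $\Lambda_s$ are unions of cosets of $q_s\mathbb Z^3$, and their total density is less than
$$\sum_{e\ge0}3\cdot4^e\cdot8^{-(e+1)}=\tfrac34 .$$

Each vertex carries a *mark* $m(x)\in\{-3,\dots,3\}^3$, initially zero. The *total* of a set $S$ is $m(S)=\sum_{x\in S}m(x)$. We say that the marks *store* $(s,a)$ at $y$ if
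$$m(\{x:A(x,y)=a\})\in\Lambda_s .$$
Given $y$ and $a$, this total determines $s$.

Put $\varphi(s)=\lfloor3.5\sqrt s\rfloor$, and note that $\varphi(s)\le3s$. Call $S$ *balanced* if every coordinate of $m(S)$ has absolute value at most $\varphi(|S|)$.

A *transfer* moves one unit of one coordinate between two vertices of the same $(t-1)$-cell, keeping both marks in range. It preserves the total of every $i$-cell with $i<t$. In particular, it preserves what is stored at $y_1,\dots,y_{t-1}$.

**Lemma 4 (Storing a weight) [M].** Suppose that all $(t-1)$-cells are balanced, and let $C$ be a light side of $y_t$ with weight $(s,a)$. Then at most $18n$ transfers make all $t$-cells balanced and store $(s,a)$ at $y_t$.

*Proof.* For $1\le s\le s'$ we have $\sqrt s+\sqrt{s'}-\sqrt{s+s'}\ge(2-\sqrt2)\sqrt s$. Also $3.5(2-\sqrt2)>2$. So the integer $\varphi(s)+\varphi(s')-\varphi(s+s')$ exceeds $2\sqrt s-2\ge q_s-2$, which gives
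$$\varphi(s)+\varphi(s')-\varphi(s+s')\ge q_s-1. \tag{2}$$
In particular $\varphi$ is subadditive. A balanced total can therefore be divided into balanced integer totals for the parts of any partition.

We choose a target total for each $t$-cell. Let $D$ be the $(t-1)$-cell containing $C$. For every other $(t-1)$-cell, divide its total among its sides in a balanced way.

In $D$, put $s'=|D|-s\ge s$, and consider one coordinate $\mu$ of $m(D)$. The targets for $C$ that leave both $C$ and $D\setminus C$ balanced are the integers in
$$[-\varphi(s),\varphi(s)]\cap[\mu-\varphi(s'),\mu+\varphi(s')].$$
Since $|\mu|\le\varphi(s+s')$, inequality (2) shows that this interval contains $q_s$ consecutive integers. So the target of $C$ can be put in any coset of $q_s\mathbb Z^3$.

The set $\{x:A(x,y_t)=a\}$ consists of $C$ and of sides of other cells, whose targets are already fixed. Choose the target of $C$ so that the sum of these targets lies in $\Lambda_s$. Then divide the rest of $m(D)$ among the other sides of $D$ in a balanced way.

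It remains to reach the targets. If a side is above its target in some coordinate, another side of the same cell is below its target. Because $\varphi(|S|)\le3|S|$, the first side has a vertex whose mark can be lowered, and the second has one whose mark can be raised. Transfer one unit between them. The total excess is at most $6n$ in each coordinate, so $18n$ transfers suffice. ∎

### 4.5 Proof of Theorem 1

A *pebble* is a tag bit that is set on at most one vertex. A loop over the vertices uses a pebble and a "processed" bit. There are constantly many tags, so reading or changing the tag of a pebbled vertex takes $O(1)$ instructions. The same holds for evaluating $A$ on two pebbles, and for advancing a loop.

The tag is laid out as follows.

| Contents | Bits |
|---|---|
| Mark $m(x)$, one of $7^3$ values | 9 |
| The number $a_j+1$ if $x=y_j$ with $j<t$, and 0 otherwise | 3 |
| Visited, and membership of $Y$ | 2 |
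| Pebble on $y_t$ | 1 |
| A working set $B$ and a pebble $b$ | 2 |
| Four nested loops | 8 |
| One spare pebble | 1 |
| **Total** | **26** |

Between the steps of Algorithm 1, the controller maintains three conditions:

- $Y=Y_1\cup\dots\cup Y_{t-1}$;
- the marks store $\lambda_j$ at $y_j$ for every $j<t$;
- every $i$-cell with $i<t$ is balanced.

Transfers keep $m(V)=0$, so these conditions hold whenever a vertex is pushed onto an empty stack.

*Walking down the stack.* Put $b$ on $y_t$ and set $B=\{y_1,\dots,y_{t-1}\}$, which can be read from the second field. Test (a) and (b) of Lemma 3 by three nested loops, over $y\in B$, $x\in V$ and $z\in B$. The loop over $x$ also sums the marks, and so reads the weight stored at $y$. Exactly one $y$ passes. Move $b$ to it, delete it from $B$, and repeat.

This visits $y_t,\dots,y_1$ in order in $O(n^4)$ instructions. It works whenever $Y$ is admissible and the weights are stored.

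*Scanning.* The fourth loop runs over all vertices and makes one walk for each, to find its $t$-name. Such a *scan* costs $O(n^5)$. It tells the controller the name, size and total of every cell, and which cells contain unvisited vertices. A scan can also find a vertex with a given name and given stored data. So the controller can decide the next step of Algorithm 1 and keep the record of Lemma 2.

*Pushing.* The controller computes the targets of Lemma 4 and performs the transfers. For each transfer, one scan puts the spare pebble on the first vertex, a second scan finds the other vertex, and then both marks are changed. Next, a scan adds $Y_t$ to $Y$. The set $Y$ stays admissible during this scan, so the walks remain correct. A last scan finds an unvisited vertex in the chosen side. The controller writes $a_t+1$ on $y_t$, moves the top pebble to the new vertex and marks it visited. The cost is $O(n^6)$.

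*Popping.* If $t=1$, remove the top pebble. Otherwise one step of the walk finds $y_{t-1}$. Move the top pebble there and clear that vertex's second field. The set $Y$ is admissible for the shorter stack. A scan reduces it to $Y_1\cup\dots\cup Y_{t-2}$, a union of cells whose names the controller remembers. The marks need no change.

There are $n$ pushes and $n$ pops, so the total cost is $O(n^7)$. Finally the controller clears all tags and outputs the graph given by Lemma 2. ∎

## 5 Results

### 5.1 Commutators single out each graph

The encoder has no controller and cannot postselect. We nevertheless reproduce a whole run of the tag machine inside one commutator formula.

Identify the $2^{26}$ tags with the basis states of an atom whose first qubit is 1. The initial state $|0\rangle$ is then not a tag. Let $|\square\rangle$ be the blank tag, and put $|\Xi\rangle=|\square\rangle^{\otimes V}$.

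**Proposition 5 [M].** For every connected graph $G$ with $n$ vertices, there is $T_G\in\mathfrak g_d$ with $d=O(n^7)$ that equals $|\Xi\rangle\langle\Omega|$ on $G$ and vanishes on every other connected graph with at most $n$ vertices.

*Proof.* **Step 1: a rank-one operator.** Put $z=|\square\rangle\langle0|$, and let $P$ project onto the span of the tags. Then $[z,P]=-z$, so
$$-\tfrac14\sum_{a\ge1}\mathrm{ad}_{\hat z}^2K_{a,P}=\sum_{\text{bonds }\{u,v\}}z_uz_v .$$
The commutator of $\hat z^\dagger$ with this sum is
$$J=\sum_{(u,v):\,A(u,v)\ne0}\eta_uz_v\in\mathfrak g_1,\qquad\eta=[z^\dagger,z].$$
For $S\subseteq V$, write $z^S=\prod_{v\in S}z_v$. Since $z^2=0$ and $[\eta,z]=-2z$,
$$[J,z^S]=-2\sum_{v\notin S}e(v,S)\,z^{S\cup\{v\}},$$
where $e(v,S)$ is the number of neighbours of $v$ in $S$.

Put $R=\mathrm{ad}_J^{\,n-1}\hat z$. It vanishes on graphs with fewer than $n$ vertices. On a connected graph $H$ with $n$ vertices, it equals $c_Hz^V=c_H|\Xi\rangle\langle\Omega|$. Here $c_H\ne0$, because all contributions have the same sign and $V$ can be built by adding one neighbour at a time.

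**Step 2: a run as an operator.** Fix one run of the controller of Theorem 1 on $G$. Replace each instruction, together with its answer, by an operator on the span of tag configurations.

- For I1, let $N_\tau=\sum_v|\tau\rangle\langle\tau|_v$. The answer "no" becomes $\prod_{j=1}^n(1-N_\tau/j)$. The answer "yes" becomes one minus this product.
- For I2 with revealed label $\alpha$, use $\hat o_\alpha$ with $o=|\tau'\rangle\langle\tau|$.
- For I3, given a set $\Sigma$ of one or two tags, choose a diagonal projection $P_\Sigma$ of rank $2^{26}$ whose range contains exactly the tags in $\Sigma$. There are enough non-tag states to fill the rank. The answer $a\ge1$ becomes
$$\tfrac12\bigl(K_{a,P_{\{\tau\}}}+K_{a,P_{\{\tau'\}}}-K_{a,P_{\{\tau,\tau'\}}}\bigr),$$
which counts the bonds of type $a$ between the two tags. The answer 0 becomes one minus the sum of these operators over $a$.

Let $\Theta$ be the product of these operators, with later instructions on the left. It is a non-commutative polynomial in the generators, of degree $O(n^7)$ in the bond generators.

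The controller is deterministic, so equal answers lead to equal instructions on every graph. On an $n$-vertex graph $H$, the vector $\Theta|\Xi\rangle$ is therefore the sum of the final configurations of all runs with the fixed answers. All these configurations are blank, so
$$\Theta|\Xi\rangle=\kappa_H|\Xi\rangle,$$
where $\kappa_H$ counts the runs. We have $\kappa_G\ge1$. If $H\ne G$ then $\kappa_H=0$, because the answers determine the output graph.

**Step 3: products become commutators.** Every generator $g$ used in $\Theta$ satisfies $\langle\Omega|g=0$. Hence, for every vector $x$,
$$\mathrm{ad}_g\bigl(|x\rangle\langle\Omega|\bigr)=g|x\rangle\langle\Omega| .$$
Replace each $g$ in $\Theta$ by $\mathrm{ad}_g$, and apply the result to $R$. This gives an element of $\mathfrak g_d$. It vanishes on graphs with fewer than $n$ vertices, and equals $c_H\kappa_H|\Xi\rangle\langle\Omega|$ on each connected $n$-vertex graph $H$. Divide by $c_G\kappa_G$. ∎

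### 5.2 There are no collisions at polynomial depth

**Theorem 6 (Completeness) [M].** There is $L(n)=O(n^7)$ such that, at every depth $L\ge L(n)$, the functions $f_G$ of the connected graphs with at most $n$ vertices are linearly independent.

Consequently, for almost every $\theta$, the number $|V(G)|f_G(\theta)$ is different for all graphs with at most $n$ vertices. The pooled output $f_G(\theta)$ separates any two of them that are both connected or have equally many vertices.

*Proof.* Let $d$ be a bound in Proposition 5 for all sizes up to $n$, and put $L(n)=4d$. Let the operator $O$ count the vertices whose first qubit is 1. Suppose that $\sum_H\beta_H|V(H)|f_H=0$, with the sum over connected graphs, and define
$$\Phi(M)=\sum_H\beta_H\langle\Omega|M|\Omega\rangle_H .$$

Take Hermitian generators $g_1,\dots,g_k$, at most $2d$ of them bond generators. Then $U=e^{-it_kg_k}\cdots e^{-it_1g_1}$ is a circuit of depth at most $4d$, up to a phase. So $\Phi(U^\dagger OU)=0$. Differentiating once in each $t_j$ at zero gives
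$$\Phi(\mathrm{ad}_{g_1}\cdots\mathrm{ad}_{g_k}O)=0 .$$
By linearity this extends to non-Hermitian generators. The Jacobi identity then gives $\Phi([T^\dagger,[T,O]])=0$ for every $T\in\mathfrak g_d$.

If some coefficient is non-zero, take a largest graph $G$ with $\beta_G\ne0$, and put $T=T_G$. Only $G$ contributes to $\Phi$. For $T=|\Xi\rangle\langle\Omega|$ and any operator $M$,
$$\langle\Omega|[T^\dagger,[T,M]]|\Omega\rangle=\langle\Omega|M|\Omega\rangle-\langle\Xi|M|\Xi\rangle. \tag{3}$$
With $M=O$ this gives $-\beta_G|V(G)|=0$, a contradiction.

The function $|V(G)|f_G$ is additive over components. So each required difference is a non-zero real-analytic function on a connected parameter space, and its zeros form a null set. There are only finitely many pairs of graphs. ∎

### 5.3 At larger depth, one run is enough

Theorem 6 says that the outputs differ, but not by how much. With more layers, they can be placed wherever we like.

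**Theorem 7 (Exact universality) [M].** For each connected graph $G$ with at most $n$ vertices, choose a pure state $\psi_G$ of one atom. There is one circuit that, on every such $G$, maps $|\Omega\rangle$ to $\psi_G^{\otimes V}$ up to a phase.

In particular, every function from these graphs to $[0,1]$ equals $G\mapsto f_G(\theta)$ for some depth and some $\theta$. Every Boolean function can be read without error from one qubit of any atom.

We use the following standard fact [12]. If a matrix $M$ lies in the real Lie algebra generated by some skew-Hermitian matrices $M_j$, then $e^M$ is a finite product of matrices $e^{tM_j}$ with real $t$.

*Proof.* Let $\mathfrak g$ be the complex Lie algebra generated by our generators, acting on the direct sum of the state spaces of all connected graphs with at most $n$ vertices. Let $\mathcal U$ be the group generated by the $e^{itg}$ for Hermitian generators $g$. Its elements are circuits up to a phase on each graph. By the fact above, it contains the exponential of every skew-Hermitian element of $\mathfrak g$.

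Fix $G$ with exactly $n$ vertices. The elements of $\mathfrak g$ that vanish on all other graphs form an ideal $\mathfrak i$, closed under adjoints. In the state space of $G$, put
$$\mathcal M=\{x\perp\Omega:\ |x\rangle\langle\Omega|\in\mathfrak i\},\qquad\mathcal N=\mathcal M\oplus\mathbb C\Omega .$$
Conjugating $T_G$ by atom layers shows that $\mathcal M$ contains $\phi^{\otimes V}$ for every $\phi\perp|0\rangle$. So $\dim\mathcal N\ge3$.

The operators $|x\rangle\langle\Omega|$ with $x\in\mathcal M$, together with their adjoints, generate $\mathfrak{sl}(\mathcal N)$. Hence $\mathfrak{sl}(\mathcal N)\subseteq\mathfrak i$. It follows that $\mathcal U$ contains $SU(\mathcal N)$, acting as the identity on $\mathcal N^\perp$ and on all other graphs.

We claim that every $g\in\mathfrak g$ preserves $\mathcal N$. Take a unit vector $x\in\mathcal N$ and extend it to an orthonormal triple $x,y,w$ in $\mathcal N$. The ideal contains
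$$\bigl[[g,|x\rangle\langle y|],|y\rangle\langle w|\bigr]=g|x\rangle\langle w|-\langle y|g|y\rangle\,|x\rangle\langle w|-\langle w|g|x\rangle\,|y\rangle\langle y| .$$
Let $\xi$ be the component of $gx$ orthogonal to $\mathcal N$. The right side is $|\xi\rangle\langle w|$ plus a traceless operator on $\mathcal N$, so $|\xi\rangle\langle w|\in\mathfrak i$. Conjugating by an element of $SU(\mathcal N)$ that takes $w$ to $\Omega$ gives $|\xi\rangle\langle\Omega|\in\mathfrak i$. Thus $\xi\in\mathcal N$, so $\xi=0$. This proves the claim.

Now use induction on $n$. Take a product of exponentials $e^{itg}$ that works for all smaller graphs. On an $n$-vertex graph $G$, it produces a unit vector in $\mathcal N$, by the claim. The target $\psi_G^{\otimes V}$ also lies in $\mathcal N$, since one atom layer produces it. Append an element of $SU(\mathcal N)$ that takes the first vector to the second. This changes nothing on any other graph with at most $n$ vertices. Do the same for each $G$ in turn. ∎

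### 5.4 QAOA energies are complete after a linear-size modification

QAOA uses one qubit per vertex of a plain graph. For a vertex set $U$ and an edge set $F$, write
$$\mathsf X(U)=\sum_{v\in U}X_v,\qquad\mathsf C(F)=\sum_{uv\in F}Z_uZ_v,$$
and let $\mathsf X$ and $\mathsf C$ be the sums over the whole graph. The level-$p$ state is
$$e^{-i\beta_p\mathsf X}e^{-i\gamma_p\mathsf C}\cdots e^{-i\beta_1\mathsf X}e^{-i\gamma_1\mathsf C}\,|{+}\cdots{+}\rangle .$$
Its *energy* is the expectation of $(|E|+\mathsf C)/2$, the number of uncut edges. This is the definition in [9], up to a rescaling of the angles.

Given a plain graph $G$ with $n$ vertices, build $G^*$ in three steps.

1. Replace each vertex by two non-adjacent copies, joining copies of adjacent vertices. Call the result $G'$.
2. Attach a path $v_1v_2\cdots v_{27}$ at each vertex $v=v_1$ of $G'$.
3. Add one vertex $w$, adjacent to every $v_1$ and every $v_2$.

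The graph $G^*$ has $54n+1$ vertices.

**Theorem 8 (QAOA) [M].** There is a polynomial $p(n)$ with the following property. At every level $p\ge p(n)$ and for almost all angles, the energies of $G^*$ and $H^*$ differ for all non-isomorphic plain graphs $G,H$ with $n$ vertices.

*Proof.* Call an operator *available* if one commutator formula in $\mathsf X$ and $\mathsf C$, of polynomial degree in $\mathsf C$, gives it on $G^*$ for every $n$-vertex $G$. We apply the same word to $U$ and $F$ when $\mathsf X(U)$ and $\mathsf C(F)$ are available.

**Step 1: separating the layers.** We use two splitting rules in the style of [14]. Suppose $U$ and $F$ are available.

- **S1.** The vertices of $U$ with odd degree in $F$ form an available set. Flipping $v$ changes $\mathsf C(F)$ by $2j$, where $|j|\le4n$ and $j$ has the parity of the degree of $v$ in $F$. So a polynomial of degree $O(n)$ in $\mathrm{ad}_{\mathsf C(F)}$ keeps exactly these terms of $\mathsf X(U)$.
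- **S2.** If no edge of $F$ has both ends in $U$, the edges of $F$ that meet $U$ form an available set. Their sum is $\frac14\mathrm{ad}_{\mathsf X(U)}^2\mathsf C(F)$.

We use these rules a bounded number of times, so all degrees stay polynomial.

Let $V_j$ be the set of all vertices $v_j$. The odd-degree vertices of $G^*$ form $U_1=V_2\cup V_{27}$. Rule S2 gives the set $F_1$ of edges meeting $U_1$. Rule S1, applied to $F_1$ and the complement of $U_1$, gives $U_2=V_1\cup V_3\cup V_{26}$. Rule S2, applied to $U_2$ and $F_1$, gives the set $F_2$ of edges in $F_1$ that avoid $w$. Rule S1, applied to $U_1$ and $F_2$, gives $V_{27}$.

Now take $j=27,\dots,3$ in turn. Rule S2 and subtraction give the matching between $V_j$ and $V_{j-1}$, and rule S1 and subtraction then give $V_{j-1}$. Further subtractions give $V_1$, the matching between $V_1$ and $V_2$, the edges from $w$ to $V_2$, and $\{w\}$. Rule S2 and subtraction give the edges from $w$ to $V_1$. The edges left over are those of $G'$.

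**Step 2: simulating the encoder.** Keep the operators $\mathsf X(V_j)$ and all these edge sums. They commute with $Z_w$. Restrict them to the subspace $Z_w=1$, and regard each path as one atom of $G'$. We obtain $\hat o$ for
$$o=X_j,\quad Z_jZ_{j+1},\quad Z_1,\quad Z_2 .$$

These generate all traceless operators on 27 qubits. This is clear for the first two qubits. Suppose it holds for the first $j\ge2$. Commutators with $Z_jZ_{j+1}$ and $X_{j+1}$ give $Q\otimes Z$ and $Q\otimes Y$ for every Pauli string $Q\ne1$ on $j$ qubits. For distinct commuting strings $Q,Q'\ne1$, we have $[Q\otimes Z,Q'\otimes Y]\propto QQ'\otimes X$, and hence we obtain every $Q\otimes X$. Finally $[Q\otimes X,Q\otimes Y]\propto Z_{j+1}$, which completes the induction.

Commutators of these atom generators with $\mathsf C(E(G'))$ span all its conjugates by atom layers. So every generator of Section 3.3 is available on this subspace, up to an added scalar. Scalars do not affect the formula in Proposition 5. The set of generators is invariant under a change of basis of the atom, so we may take
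$$|0\rangle:=|+\rangle^{\otimes27},\qquad|\square\rangle:=\bigl(|0\cdots0\rangle-|1\cdots1\rangle\bigr)/\sqrt2 .$$

**Step 3: comparing energies.** We recover $G$ from $G'$ by halving each class of vertices with equal neighbourhoods. So $G'$ and $H'$ are non-isomorphic. Let $\Gamma$ be a largest connected graph that occurs as a component a different number of times in them. Let $T$ be the available operator that acts as $T_\Gamma$ on $Z_w=1$, and put
$$\Delta=\langle{+}\cdots{+}|\,[T^\dagger,[T,\mathsf C]]\,|{+}\cdots{+}\rangle .$$

Suppose the two energies agree at all angles, for a sufficiently large polynomial level. At zero angles this shows that the edge counts agree, so the expectations of $\mathsf C$ agree everywhere. Differentiating as in Theorem 6 shows that $\Delta$ is the same for $G^*$ and $H^*$.

The operator inside $\Delta$ commutes with $Z_w$ and with the flip of all qubits. So we may evaluate it on $Z_w=1$, where it is a sum over the components of $G'$ or $H'$. Components larger than $\Gamma$ contribute equally to both sums. Of the rest, only copies of $\Gamma$ contribute.

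In the state $|\square\rangle$, each path edge has $ZZ=1$ and each single $Z$ has mean zero. By (3), each copy of $\Gamma$ therefore contributes $-26|V(\Gamma)|$. So the two values of $\Delta$ differ, a contradiction. Energies are analytic in the angles, which gives the statement for almost all angles. ∎

## 6 Discussion

**Where the difficulty lies.** If the bonds carry memory, a search can mark its stack as a path. If degrees are bounded, a colouring with constantly many colours does the same job. With large degrees and memory only on the vertices, neither method is available. Lemmas 3 and 4 replace them. The order of the stack is recovered from the sizes of the sides it passed through, and a side of size $s$ has enough room to store the number $s$.

**What is new, and what is not.** Partition refinement, Kraft's inequality, parity splitting and Lie-algebraic controllability are known, as is universality with growing registers [3]. The new ingredients are the constant-tag reading algorithm and its conversion into commutators. Together they give completeness at polynomial depth with a fixed register, and exact universality without a classical aggregator.

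**Scope and limitations.** We have not optimised the number 27 or the exponent 7, and the hidden constants are very large. Some growth of depth is necessary: by the light-cone argument of [1], long cycles have equal pooled outputs until the depth is about half their length.

Theorem 6 gives no useful lower bound on the gap between outputs. An inverse-polynomial gap at typical parameters would give a polynomial-time quantum algorithm for graph isomorphism. Theorem 7 gives the largest possible gap, but without a polynomial depth bound. We have not studied training or noise. Szegedy's conjecture for unmodified graphs, and completeness of the one-qubit baseline of [1], remain open.

## 7 Conclusion

A cup-free encoder with a fixed number of qubits per atom can depend on the molecular graph and on nothing else, while keeping all the information in that graph. Polynomial depth and random parameters remove every collision between connected graphs. Larger depth realises every function of them exactly. Vertex names, qubits on the bonds and postselection are needed for neither result.
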